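\documentclass[11pt]{amsart}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{observation}[thm]{Observation}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\XX}{\mathcal X}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\begin{document}

\title[Phaseless reconstruction by phase masks]{Phaseless Reconstruction and Weak Phase Retrieval by Finitely Many Phase Masks}
\author{Claude}
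\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2015, Botelho-Andrade/Casazza/Nguyen/Tremain \cite{BCNT} introduced {\it weak phase retrieval} and separated it from {\it phaseless reconstruction}. We ask which of the two can be achieved from Fourier magnitudes if the signal may only be modified by {\it phase masks}, that is, by multipliers of modulus one. We show that four explicit phase masks do phaseless reconstruction on all of $L^2(\RR)$, and that $24$ explicit phase masks do so on $L^2(\RR^d)$ for every $d$. In $\CC^m$, $m\ge2$, phase masks never do phaseless reconstruction. We show that for the Fourier transform of any finite abelian group, and for any other complex Hadamard matrix, almost every choice of $28$ phase masks does weak phase retrieval and determines every signal with at least three non-zero coordinates. No oversampling is used.
\end{abstract}

\maketitle

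\section{Introduction}

The modulus of the Fourier transform does not determine a signal, and a standard remedy is to repeat the measurement with several known masks placed in front of the signal. Lenses, phase plates and phase-only light modulators all act as masks which change phases and absorb no energy.

\begin{definition}
A {\bf phase mask} on a locally compact abelian group $G$ is a measurable function $w$ with $|w|=1$. Let $\{w_l\}_{l=1}^L$ be phase masks, and consider $x,y\in L^2(G)$ with
\begin{equation}\label{E1}
|\widehat{w_lx}|=|\widehat{w_ly}|\mbox{ a.e., for all }l=1,2,\ldots,L.
\end{equation}
\begin{enumerate}
\item The masks {\bf determine} $x$ if \eqref{E1} forces $y=\theta x$ for a constant $|\theta|=1$. They do {\bf phaseless reconstruction} if they determine every $x\in L^2(G)$.
\item Let $G$ be finite. The masks do {\bf weak phase retrieval} if \eqref{E1} always forces $x$ and $y$ to {\bf weakly have the same phase}, meaning that the argument of $y(t)/x(t)$ is constant on the set where $x(t)\ne0\ne y(t)$.
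\end{enumerate}
\end{definition}

Phaseless reconstruction for frames goes back to Balan/Casazza/Edidin \cite{BCE}. Weak phase retrieval was defined in \cite{BCNT} and studied further in \cite{BCGJT,CA}. Masks were proposed in the frame setting by Cand\`es, Eldar, Strohmer and Voroninski \cite{CESV}. In $\CC^m$, a {\it fixed} signal can be recovered with high probability from a polylogarithmic \cite{CLS,GKK}, or even logarithmic \cite{HL}, number of random masks. Fannjiang \cite{Fa} proved almost sure uniqueness for a fixed signal from oversampled patterns with random phase masks. For {\it all} signals at once, Bandeira, Chen and Mixon \cite{BCM} constructed $O(\log m)$ masks, which are not phase masks.

On $L^2(\RR)$, Jaming and Rathmair \cite{JR} showed that three masks determine every signal. Their masks have Gaussian decay, so the measured transforms are entire functions, and the proof rests on this. A phase mask is a unitary operator and gives no such regularity. The phase masks studied most are the chirps $e^{i\lambda t^2}$, which correspond to fractional Fourier transforms and to an extension of Pauli's problem in quantum mechanics. Jaming \cite{J} showed that all chirps together determine every signal, and that finitely many suffice for certain structured signals. Carmeli, Heinosaari, Schultz and Toigo \cite{CHST} showed that no three chirps do phaseless reconstruction. We know of no earlier finite family of phase masks which works on all of $L^2(\RR)$.

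So we ask: {\it How much can finitely many phase masks recover, and does the number needed grow with the dimension?} We will prove the following.
\begin{enumerate}
\item The four phase masks
\[ 1,\qquad \sgn t,\qquad \frac{|t|-i}{|t|+i},\qquad \frac{|t|-i}{|t|+i}\,\sgn t \]
do phaseless reconstruction on $L^2(\RR)$ (Theorem \ref{Tline}). Nothing is assumed about the support, decay or smoothness of the signal.
\item For every $d$, there are $24$ explicit phase masks which do phaseless reconstruction on $L^2(\RR^d)$ (Theorem \ref{Tspace}).
\item On every finite abelian group, almost every choice of $28$ phase masks does weak phase retrieval and determines every signal with at least three non-zero coordinates. Two signals which these masks fail to separate cannot be separated by any phase masks. The same holds with any complex Hadamard matrix in place of the Fourier transform (Corollary \ref{Cfinite}).
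\end{enumerate}

The finite case differs from the continuous one because a point mass only feels a phase mask as a constant factor. What phase masks can see of $x=(a_1,a_2,\ldots,a_m)$ is its norm and the products $a_j\overline{a_k}$ for $j\ne k$. These products are the data which were used in the last section of \cite{BCNT} to study weak phase retrieval.

Our results concern uniqueness only, and we make no claim about stability or algorithms. We do not expect $24$ and $28$ to be optimal, and we do not know whether fewer than four phase masks can work on $\RR$. For finite cyclic groups of order at least $9$, we show that four is the least number of masks with which the conclusions of (3) can hold.

For notation, $\hat x(\xi)=\int x(t)e^{-it\cdot\xi}\,dt$ on $\RR^d$, $\TT$ is the unit circle, and $D_w$ is the diagonal matrix with diagonal $w\in\CC^m$.

\section{Phaseless Reconstruction on the Line}

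We will split a signal into its two halves. Let $\XX$ be the space of all $U=\hat f$, where $f$ vanishes on $(-\infty,0)$ and $f,\,tf\in L^2(\RR)$. Such an $f$ is integrable. So $U$ extends to a bounded analytic function on the lower half plane $\CC_-$, and on $\RR$ it is locally absolutely continuous and tends to zero at infinity. We write
\[ DU=iU'=\widehat{tf}. \]
Both $U$ and $DU$ belong to the Hardy space $H^2$ of $\CC_-$. We use the following standard facts; see \cite{K}.

\begin{observation}\label{Ohardy}
The product of two functions in $H^2$ is in $H^1$. A function in $H^1$ or $H^2$ which vanishes on a subset of $\RR$ of positive measure vanishes identically. A function in $H^1$ is determined by its real part on $\RR$.
\end{observation}

We also need a theorem from \cite{AH}.

\begin{theorem}[Ahlfors/Heins]\label{TAH}
Let $U\ne0$ be bounded and analytic on $\CC_-$, and let $a\ge 0$ be the largest number with $|U(\zeta)|\le\|U\|_\infty e^{a\Im\zeta}$ on $\CC_-$. Then
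\[ \lim_{n\to\infty}\frac1n\log|U(n\zeta)|=a\Im\zeta,\mbox{ for almost every }\zeta\in\CC_-. \]
\end{theorem}

\begin{lemma}\label{Ledge}
Let $U=\hat f\ne0$, where $f\in L^1(\RR)$ vanishes on $(-\infty,0)$, and put $a(U)=\min\supp f$. Then the functions $\zeta\mapsto (DU/U)(n\zeta)$ converge to the constant $a(U)$ in $L^1_{loc}(\CC_-)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
By the Paley-Wiener theorem, $a(U)$ is the number $a$ in Theorem \ref{TAH}. The functions $u_n(\zeta)=\frac1n\log|U(n\zeta)|$ are subharmonic and uniformly bounded above, and they converge a.e.\ to $a\Im\zeta$. Such a sequence converges in $L^1_{loc}$, together with its first derivatives \cite[Theorems 3.2.12 and 3.2.13]{Ho}. Now $2i\,\partial u_n/\partial\zeta=(DU/U)(n\zeta)$, while $2i\,\partial(a\Im\zeta)/\partial\zeta=a$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{Lproduct}
Let $U,V,U_1,V_1$ be non-zero elements of $\XX$ with
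\begin{align*}
DU\cdot DV+UV&=DU_1\cdot DV_1+U_1V_1,\\
DU\cdot V-U\cdot DV&=DU_1\cdot V_1-U_1\cdot DV_1.
\end{align*}
Then $U_1=cU$ and $V_1=c^{-1}V$ for a constant $c\ne0$.
\end{lemma}

\begin{proof}
By Observation \ref{Ohardy}, the two identities hold throughout $\CC_-$. Call their common values $S$ and $W$, and let $p=UV$ and $p_1=U_1V_1$. Since $Dp=DU\cdot V+U\cdot DV$, we have
\[ (Dp)^2-W^2=4p\cdot DU\cdot DV=4p(S-p), \]
and the same equation holds for $p_1$.

Assume that $q=p-p_1$ is not identically zero. Subtracting the two equations and dividing by $q$ gives
\begin{equation}\label{E2}
\frac{Dq}{q}\,(Dp+Dp_1)+4(p+p_1)=4S.
\end{equation}
Consider the meromorphic functions
\[ \phi=\frac{DU}{U},\quad \psi=\frac{DV}{V},\quad \phi_1=\frac{DU_1}{U_1},\quad \psi_1=\frac{DV_1}{V_1},\quad \kappa=\frac{Dq}{q}. \]
Write $a,b,a_1,b_1$ for the non-negative numbers $a(U),a(V),a(U_1),a(V_1)$. By symmetry we may assume $a+b\le a_1+b_1$. The function $q$ is the Fourier transform of a difference of two convolutions, both integrable and supported in $[a+b,\infty)$. So $a(q)\ge a+b$. By Lemma \ref{Ledge}, after passing to a subsequence which converges a.e., we find a sequence of points of $\CC_-$ along which
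\[ (\phi,\psi,\phi_1,\psi_1,\kappa)\longrightarrow(a,b,a_1,b_1,a(q)). \]

We have $S=p(1+\phi\psi)=p_1(1+\phi_1\psi_1)$. This is not the zero function, because $1+\phi\psi\to1+ab>0$ along our sequence. Dividing \eqref{E2} by $S$ yields
\[ \frac{\kappa(\phi+\psi)+4}{1+\phi\psi}+\frac{\kappa(\phi_1+\psi_1)+4}{1+\phi_1\psi_1}=4, \]
and in the limit,
\[ \frac{a(q)(a+b)+4}{1+ab}+\frac{a(q)(a_1+b_1)+4}{1+a_1b_1}=4. \]
But $a(q)(a+b)\ge(a+b)^2\ge4ab$. So the first term is at least $4$, while the second is positive. This is a contradiction.

Hence $p=p_1$. It follows that $\phi=(Dp+W)/(2p)=\phi_1$, so $U_1/U$ is a constant $c$. Then $p=p_1$ gives $V_1=c^{-1}V$.
\end{proof}

For signals which live on one half line we need a second lemma. Recovering an entire function from $|U|$ and $|U'|$ was studied by McDonald \cite{M}, and is used in \cite{JR}.

\begin{lemma}\label{Lhalf}
If $U,U_1\in\XX$ satisfy $|U_1|=|U|$ and $|U_1'|=|U'|$ a.e.\ on $\RR$, then $U_1=\theta U$ for a constant $|\theta|=1$.
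\end{lemma}

\begin{proof}
We may assume $U=\hat f\ne0$, so that $U\ne0$ a.e. The functions $J=\overline U\cdot DU$ and $J_1=\overline{U_1}\cdot DU_1$ have the same modulus. They also have the same imaginary part $\frac12(|U|^2)'$. So $\Re J_1=\pm\Re J$ at almost every point. By Plancherel's theorem,
\[ \int_\RR\Re J=2\pi\int_0^\infty t|f(t)|^2\,dt>0, \]
and in the same way $\int\Re J_1>0$. So the minus sign cannot hold almost everywhere, and $J_1=J$ on a set of positive measure. On this set $DU_1/U_1=DU/U$. By Observation \ref{Ohardy}, $U\cdot DU_1-U_1\cdot DU$ vanishes on $\CC_-$. Hence $U_1/U$ is a constant, and it has modulus one.
\end{proof}

We can now prove the first main theorem. As in vectorial phase retrieval \cite{RDN}, the measurements are used to let two signals interfere. Here these are the two halves of $x$.

\begin{theorem}\label{Tline}
Let $B(t)=\dfrac{|t|-i}{|t|+i}$. The four phase masks
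\[ w_1=1,\qquad w_2=\sgn,\qquad w_3=B,\qquad w_4=B\sgn \]
do phaseless reconstruction on $L^2(\RR)$.
\end{theorem}

\begin{proof}
Given $x\in L^2(\RR)$, let $g(t)=x(t)/(|t|+i)$. So $x=(|t|+i)g$ and $Bx=(|t|-i)g$. Define $U,V\in\XX$ by
\[ U(\xi)=\int_0^\infty g(t)e^{-it\xi}\,dt,\qquad V(\xi)=\int_0^\infty\overline{g(-t)}\,e^{-it\xi}\,dt. \]
For $\epsilon=\pm1$, the restrictions of $(|t|+i\epsilon)g$ to $t>0$ and to $t<0$ have Fourier transforms $(D+i\epsilon)U$ and $\overline{(D-i\epsilon)V}$. So the four measurements are
\[ \left|(D+i\epsilon)U\pm\overline{(D-i\epsilon)V}\right|,\qquad\epsilon=\pm1. \]

Fix $\epsilon$. The difference of the two squares gives the real part of
\begin{equation}\label{E3}
(D+i\epsilon)U\cdot(D-i\epsilon)V=(DU\cdot DV+UV)-i\epsilon\,(DU\cdot V-U\cdot DV).
\end{equation}
This function is in $H^1$, so the measurements determine it completely. The sum of the two squares gives
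\[ |U'+\epsilon U|^2+|V'-\epsilon V|^2=|U'|^2+|U|^2+|V'|^2+|V|^2+\epsilon\left(|U|^2-|V|^2\right)'. \]
Now use both values of $\epsilon$, and the fact that $U,V$ vanish at infinity. We find that the measurements determine both brackets on the right of \eqref{E3}, as well as
\begin{equation}\label{E4}
|U|^2-|V|^2\qquad\mbox{and}\qquad|U'|^2+|U|^2+|V'|^2+|V|^2.
\end{equation}

Let $x\ne0$, let $y$ have the same measurements, and let $U_1,V_1$ be the functions associated with $y$. There are two cases.

\vskip12pt
\noindent{\bf Case 1}: $U\ne0$ and $V\ne0$.
\vskip12pt
The product in \eqref{E3} is not zero, so $U_1\ne0$ and $V_1\ne0$. By Lemma \ref{Lproduct}, $U_1=cU$ and $V_1=c^{-1}V$. By \eqref{E4},
\[ \left(|c|^2-1\right)\left(|U|^2+|c|^{-2}|V|^2\right)=0. \]
So $|c|=1$ and $V_1=\overline cV$. By the definition of $U$ and $V$, this says $y=cx$.

\vskip12pt
\noindent{\bf Case 2}: Exactly one of $U,V$ is zero.
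\vskip12pt
Assume $V=0$; the other case is symmetric. The product in \eqref{E3} is zero, so one of $U_1,V_1$ is zero. Since $|U_1|^2-|V_1|^2=|U|^2$ and $U\ne0$, it must be $V_1$. Now \eqref{E4} gives $|U_1|=|U|$ and $|U_1'|=|U'|$, and Lemma \ref{Lhalf} gives $y=\theta x$.
\end{proof}

This also settles the case of Fourier series, where the measurements come from four orthonormal bases of $L^2[0,1]$.

\begin{corollary}
Identify $\RR/\ZZ$ with $[0,1)$. The four phase masks $1$, $B$, $e^{-i\pi t}$, $e^{-i\pi t}B$ do phaseless reconstruction on $L^2(\RR/\ZZ)$.
\end{corollary}

\begin{proof}
Extend $x$ by zero to $\RR$. For $z=x$ and $z=Bx$, the measurements give $|\hat z(\pi n)|^2$ for all $n\in\ZZ$. Up to a constant, these are the Fourier coefficients on $[-1,1]$ of the autocorrelation of $z$, which is supported in that interval. So they determine $|\hat z|$ on $\RR$. Since $z\sgn=z$, Theorem \ref{Tline} applies.
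\end{proof}

\section{Higher Dimensional Case}

Let $d=k+1\ge2$, and write the points of $\RR^d$ as $t=(\tau,t')$ with $\tau\in\RR$ and $t'\in\RR^k$. We regard the masks $w_1,\ldots,w_4$ of Theorem \ref{Tline} as functions of $\tau$. Put
\[ \gamma(\tau)=(\tau,\tau^2,\ldots,\tau^k),\qquad \sigma(t)=e^{i\gamma(\tau)\cdot t'},\qquad \mu(t)=\exp\left(ie^{-|t|^2}\right). \]
The mask $\sigma$ deals with all $k$ remaining directions at once. It reduces the ambiguity to a Fourier multiplier with countably many values.

\begin{lemma}\label{Lshear}
Let $x,y\in L^2(\RR^d)$ satisfy \eqref{E1} for the eight masks $w_l$ and $\sigma w_l$, $1\le l\le4$. Then $\hat y=\Theta\hat x$ a.e., for a measurable function $\Theta:\RR^d\to\TT$ with countably many values.
\end{lemma}

\begin{proof}
Let $\tilde x(\tau,\eta)$ be the Fourier transform of $x$ in the variable $t'$. For almost every $\eta$, Theorem \ref{Tline} applies to $\tilde x(\cdot,\eta)$ and $\tilde y(\cdot,\eta)$. So
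\[ \tilde y(\tau,\eta)=\theta(\eta)\,\tilde x(\tau,\eta),\qquad|\theta(\eta)|=1. \]
We take $\theta(\eta)=1$ when $\tilde x(\cdot,\eta)=0$. Elsewhere $\theta(\eta)=\langle\tilde y(\cdot,\eta),\tilde x(\cdot,\eta)\rangle/\|\tilde x(\cdot,\eta)\|^2$, so $\theta$ is measurable. The same argument applies to $\sigma x$ and $\sigma y$ and gives a function $\theta_1$. Since $\wid{}{}\widetilde{\sigma x}(\tau,\eta)=\tilde x(\tau,\eta-\gamma(\tau))$, we get
\begin{equation}\label{E5}
\theta(\eta)=\theta_1(\eta+\gamma(\tau)),\mbox{ for almost all }(\tau,\eta)\mbox{ with }\tilde x(\tau,\eta)\ne0.
\end{equation}

Let $\Lambda$ be the set of values which $\theta$ takes on a set of positive measure. This set is countable. It suffices to show that $\theta(\eta)\in\Lambda$ for almost every $\eta$ with $\tilde x(\cdot,\eta)\ne0$. If this fails, there is a set $\Omega\subset\RR\times\RR^k$ of finite positive measure, at every point of which the equality in \eqref{E5} holds and $\theta(\eta)\notin\Lambda$.

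Choose a point $(\tau,\eta)$ uniformly at random in $\Omega$, and consider two random moves. The first resamples the point, conditionally on the value of $\eta+\gamma(\tau)$. The second resamples it, conditionally on the value of $\eta$. Both moves preserve the uniform distribution on $\Omega$, and by \eqref{E5} neither one changes $\theta(\eta)$. In both, the new value of $\tau$ is uniformly distributed on a set of positive measure.

Start from $(\tau_1,\eta_0)$ and apply the two moves alternately, until the first has been used $k$ times. The successive values $\tau_1,\ldots,\tau_{2k}$ and the point $\eta_0$ have a joint density. The final value of $\eta$ is
\[ \eta_k=\eta_0+\sum_{j=1}^k\left(\gamma(\tau_{2j-1})-\gamma(\tau_{2j})\right). \]
By Vandermonde's determinant, the vectors $\gamma'(\tau_1),\gamma'(\tau_3),\ldots,\gamma'(\tau_{2k-1})$ span $\RR^k$ whenever these $k$ parameters are distinct. So the map
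\[ (\eta_0,\tau_1,\ldots,\tau_{2k})\mapsto(\eta_0,\eta_k) \]
is a submersion almost everywhere, and $(\eta_0,\eta_k)$ has a density. Also $\theta(\eta_0)=\theta(\eta_k)\notin\Lambda$ almost surely. But by Fubini's theorem, the pairs $(\eta_0,\eta_k)$ with this property form a null set. This is a contradiction.
\end{proof}

The mask $\mu$ removes the remaining ambiguity.

\begin{lemma}\label{Lthree}
Let $x,y\in L^2(\RR^d)$. Assume that $\widehat{\mu^jy}=\Theta_j\,\widehat{\mu^jx}$ a.e.\ for $j=0,1,2$, where each $\Theta_j:\RR^d\to\TT$ is measurable with countably many values. Then $y=\theta x$ for a constant $|\theta|=1$.
\end{lemma}

\begin{proof}
We may assume $x\ne0$. Up to a null set, $\RR^d$ is a countable union of sets $E$ of positive measure on which $(\Theta_0,\Theta_1,\Theta_2)$ equals a constant $(c_0,c_1,c_2)$. Fix one of them. If
\begin{equation}\label{E6}
\alpha_0+\alpha_1+\alpha_2=0=\alpha_0c_0+\alpha_1c_1+\alpha_2c_2,
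\end{equation}
then we can write
\[ z:=\sum_{j=0}^2\alpha_j\mu^j(y-c_jx)=\sum_{j=1}^2\alpha_j(\mu^j-1)(y-c_jx). \]
By the first expression, $\hat z=0$ a.e.\ on $E$. By the second, $\hat z$ is real analytic, since $|\mu^j-1|\le2e^{-|t|^2}$. Hence $z=0$.

If $c_j=c_l$ for some $j\ne l$, this gives $(\mu^j-\mu^l)(y-c_jx)=0$. As $\mu^j-\mu^l$ has no zeros, $y=c_jx$ and we are done.

So assume that $c_0,c_1,c_2$ are distinct for every $E$. Then \eqref{E6} has a solution with all $\alpha_j\ne0$. Dividing the equation $z=0$ by $\mu-1$, we obtain
\[ (\alpha_2\mu-\alpha_0)\,y=(\alpha_2c_2\mu-\alpha_0c_0)\,x. \]
The level sets of $\mu$ are null sets. So $y=R_E(\mu)\,x$ a.e., where $R_E$ is a rational function with $R_E(0)=c_0$. For the same reason, two rational functions of $\mu$ which agree a.e.\ on $\{x\ne0\}$ are equal. So $R_E$ does not depend on $E$, and neither does $c_0$. Therefore $\hat y=c_0\hat x$.
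\end{proof}

Combining Lemmas \ref{Lshear} and \ref{Lthree}:

\begin{theorem}\label{Tspace}
For every $d\ge2$, the $24$ phase masks
\[ \mu^j\sigma^\epsilon w_l,\qquad j=0,1,2,\quad\epsilon=0,1,\quad l=1,2,3,4, \]
do phaseless reconstruction on $L^2(\RR^d)$.
\end{theorem}

\begin{proof}
If $x,y$ have the same measurements, Lemma \ref{Lshear} applies to the pair $\mu^jx,\mu^jy$ for each $j=0,1,2$. This gives the hypothesis of Lemma \ref{Lthree}.
\end{proof}

\section{Weak Phase Retrieval}

In this section $m\ge2$, and $F=(F_{\xi j})$ is an $m\times m$ {\bf complex Hadamard matrix}. That is, $|F_{\xi j}|=1$ for all $\xi,j$, and $F^*F=mI$. The Fourier matrix of any abelian group of order $m$ is an example. A phase mask is now a vector $w\in\TT^m$, and it measures the moduli of the coordinates of $FD_wx$.

For an $m\times m$ matrix $H$ and $w\in(\CC\setminus\{0\})^m$, put
\[ f^H_\xi(w)=\sum_{j,k}F_{\xi j}\,w_j\,H_{jk}\,w_k^{-1}\,\overline{F_{\xi k}}. \]
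We say that $w$ {\bf annihilates} $H$ if $f^H_\xi(w)=0$ for all $\xi$. Two signals $x,y$ have the same measurements under a phase mask $w$ if and only if $w$ annihilates $xx^*-yy^*$.

\begin{observation}\label{Odiag}
We have $\sum_\xi f^H_\xi=m\tr H$, and $f_\xi^H=\tr H$ when $H$ is diagonal. So only matrices of trace zero can be annihilated, and a diagonal matrix of trace zero is annihilated by every mask. In particular, no phase masks separate two canonical basis vectors, and so no phase masks do phaseless reconstruction in $\CC^m$.
\end{observation}

This unavoidable ambiguity is small. The next proposition is a complex version of the results on products of coordinates in \cite[Section 4]{BCNT}.

\begin{proposition}\label{Pweak}
Let $x=(a_1,\ldots,a_m)$ and $y=(b_1,\ldots,b_m)$ in $\CC^m$, and assume that $H=xx^*-yy^*$ is diagonal with trace zero. Then:
\begin{enumerate}
\item The vectors $x,y$ weakly have the same phase.
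\item Either $y=\theta x$ with $|\theta|=1$, or $x$ and $y$ are supported in a common set of two coordinates.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) This follows from $a_j\overline{a_k}=b_j\overline{b_k}$ for $j\ne k$.

(2) If $H=0$, then $y=\theta x$. Otherwise $H$ has rank two, since its trace is zero. Its range is then $\spn\{x,y\}$, and this range is spanned by two canonical basis vectors.
\end{proof}

We will show that a bounded number of masks leaves no other ambiguity. We allow $H$ to have any fixed rank, which also covers mixtures of several signals.

\begin{theorem}\label{Tfinite}
Let $F$ be a complex Hadamard matrix and $r\ge2$. Assume that $L\ge8r^2+r$, or that $r=2$ and $L\ge28$. Then for almost every choice of $L$ phase masks, every Hermitian matrix of rank at most $r$ which is annihilated by all of them is diagonal with trace zero.
\end{theorem}

The proof is a dimension count, as in \cite{BCE,CEHV}. There, each measurement vector can be moved separately. Here one mask moves $m$ vectors together, and the work is to show that it still imposes many independent conditions. We begin with a rank estimate, which uses the rescaling idea of Forster \cite{Fo}.

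\begin{lemma}\label{Lrank}
Let $J$ be a set of rows and $A$ a set of columns of $F$. Let $\{p_j\}_{j\in A}$ be a union of $q\ge1$ bases, with disjoint index sets, of a complex vector space $E\ne\{0\}$. Let $\{z_\xi\}_{\xi\in J}$ be non-zero linear functionals on $E$. Then
\[ \rank\left(F_{\xi j}\,z_\xi(p_j)\right)_{\xi\in J,\,j\in A}\ge\frac{q|J|}{m}. \]
\end{lemma}

\begin{proof}
Fix an inner product on $E$ and $0<\epsilon<1$. By Hadamard's inequality, applied to each of the $q$ bases, the function $T\mapsto\sum_{j\in A}\log\|Tp_j\|$ is bounded below on $SL(E)$. So it has points where its gradient, for a right invariant (hence complete) metric, is arbitrarily small. Let $u_j=Tp_j/\|Tp_j\|$. The derivative at $s=0$ along the curve $e^{sY}T$, for $Y$ Hermitian of trace zero, is $\tr\big(Y\sum_ju_ju_j^*\big)$. Since $\sum_ju_ju_j^*$ has trace $q\dim E$, we can choose $T$ so that
\[ \sum_{j\in A}u_ju_j^*\ge(q-\epsilon)I. \]
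Replace $p_j$ by $u_j$, and $z_\xi$ by $z_\xi\circ T^{-1}$ scaled to norm one. This only rescales rows and columns. The new matrix $N$ satisfies $\|N\|_{HS}^2\ge(q-\epsilon)|J|$. For $v\in\CC^A$ we have
\[ \|Nv\|^2\le\sum_{\xi}\Big\|\sum_{j\in A}F_{\xi j}v_ju_j\Big\|^2=m\|v\|^2. \]
So $(q-\epsilon)|J|\le\|N\|_{HS}^2\le m\rank N$. Now let $\epsilon\to0$.
\end{proof}

The next lemma says that generic masks give a full spark frame.

\begin{lemma}\label{Lspark}
There is a proper algebraic subset $\Sigma$ of $(\CC^m)^L$ with the following property. If $(w^1,\ldots,w^L)\notin\Sigma$ and $0\ne v\in\CC^m$, then the vectors $FD_{w^l}v$, $1\le l\le L$, have fewer than $m$ zero coordinates in total.
\end{lemma}

\begin{proof}
Fix a non-empty set $S$ of columns, and sets of rows $J_1,\ldots,J_L$ with $\sum_l|J_l|\ge m$. For a vector $v$ with support $S$, the vanishing of $FD_{w^l}v$ on $J_l$ is a linear system for $w^l$. By Lemma \ref{Lrank} with $E=\CC$, its rank is at least $|S||J_l|/m$. Together these are at least $|S|$ independent conditions on the masks, while $v$ has only $|S|-1$ parameters up to scale. So the masks for which such a $v$ exists lie in a proper algebraic subset. Take the union over all $S,J_1,\ldots,J_L$.
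\end{proof}

The derivative of $f^H_\xi$ is a difference of two terms. For a phase mask they have equal modulus and may cancel. To separate them, we leave the torus and move to infinity inside the complex solution set.

\begin{lemma}\label{Lcodim}
Let $H$ be a Hermitian matrix of rank at most $r$ which is not diagonal and has exactly $s$ non-zero columns. Let $W$ be an irreducible algebraic subvariety of $(\CC\setminus\{0\})^m$ of codimension $c$, all of whose points annihilate $H$. Let $w^0\in W$, and let $Z$ be the number of zero entries in the $s$ non-zero columns of $FD_{w^0}H$. Then
\[ c\ge1\qquad\mbox{and}\qquad(2r+1)\,c\ge s-2r+1-\frac{rZ}{m}. \]
\end{lemma}

\begin{proof}
The monomials $w_jw_k^{-1}$, $j\ne k$, and $1$ are linearly independent. So $f_\xi^H$ is not the zero function, and $c\ge1$. Let $q=\lfloor(s-c)/(2r)\rfloor$. Since $2rq\ge s-c-2r+1$, it suffices to prove
\begin{equation}\label{E7}
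c\ge q-\frac{Z}{2m},
\end{equation}
and we may assume $q\ge1$.

Let $p_j\in\CC^m$ be the $j$-th row of $H$, so that $\overline{p_j}$ is its $j$-th column. Define linear functionals, depending on $w$, by
\[ \alpha_\xi(v)=\sum_k\overline{F_{\xi k}}\,w_k^{-1}v_k,\qquad\beta_\xi(v)=\sum_kF_{\xi k}\,w_kv_k. \]
Then
\begin{equation}\label{E8}
M_{\xi j}(w):=w_j\frac{\partial f_\xi^H}{\partial w_j}=F_{\xi j}\,w_j\,\alpha_\xi(p_j)-\overline{F_{\xi j}}\,w_j^{-1}\,\beta_\xi(\overline{p_j}).
\end{equation}
All $f^H_\xi$ vanish on $W$. So $\rank M(w)\le c$ at the smooth points of $W$, and hence on all of $W$.

\vskip12pt
\noindent{\bf Step 1}: Choosing the columns.
\vskip12pt
Choose $m-c$ coordinates $w_j$ which are algebraically independent on $W$. At least $s-c\ge2qr$ of them have $p_j\ne0$. Among these indices choose a minimal non-empty set $K$ with $|K|\ge2q\dim E$, where $E=\spn\{p_j\}_{j\in K}$. By minimality, $|K|=2q\dim E$, and
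\[ |K'|\le2q\dim\spn\{p_j\}_{j\in K'},\mbox{ for all }K'\subset K. \]
By the Rado-Horn theorem \cite{Hn}, these inequalities imply that $\{p_j\}_{j\in K}$ can be partitioned into $2q$ linearly independent sets. These must be bases of $E$. Write $K=A_1\cup A_2$, where $A_1$ indexes $q$ of the bases and $A_2$ the other $q$.

\vskip12pt
\noindent{\bf Step 2}: Choosing the rows.
\vskip12pt
Put $\nu_\xi(w)=\|\alpha_\xi|_E\|+\|\beta_\xi|_{\overline E}\|$, and let $J$ be the set of $\xi$ for which $\nu_\xi$ is not identically zero on $W$. If $\xi\notin J$ and $j\in K$, then at $w^0$ we have $(FD_{w^0}H)_{\xi j}=\beta_\xi(\overline{p_j})=0$. Since $|K|\ge2q$, it follows that
\begin{equation}\label{E9}
2q\,(m-|J|)\le Z.
\end{equation}

\vskip12pt
\noindent{\bf Step 3}: Passing to the limit.
\vskip12pt
The points of $W$ with $\nu_\xi(w)\ne0$ for all $\xi\in J$ form a dense Zariski open subset of $W$. Its projection to $\CC^K$ is dense, since these coordinates are algebraically independent. So it contains a sequence along which $|w_j|\to\infty$ for $j\in A_1$ and $w_j\to0$ for $j\in A_2$. After passing to a subsequence, $\nu_\xi^{-1}\alpha_\xi|_E$ and $\nu_\xi^{-1}\beta_\xi|_{\overline E}$ converge for each $\xi\in J$. Their limits $\alpha_\xi^\infty$ and $\beta_\xi^\infty$ are not both zero.

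In the $J\times K$ submatrix of $M(w)$, divide row $\xi$ by $\nu_\xi$, divide column $j$ by $w_j$ if $j\in A_1$, and multiply column $j$ by $w_j$ if $j\in A_2$. By \eqref{E8}, these matrices converge to the matrix $N$ given by
\[ N_{\xi j}=F_{\xi j}\,\alpha_\xi^\infty(p_j)\quad(j\in A_1),\qquad N_{\xi j}=-\overline{F_{\xi j}}\,\beta_\xi^\infty(\overline{p_j})\quad(j\in A_2). \]
So $\rank N\le c$. Let $J_1=\{\xi\in J:\alpha_\xi^\infty\ne0\}$ and $J_2=J\setminus J_1$. The $J_2\times A_1$ block of $N$ is zero. Lemma \ref{Lrank} applies to the $J_1\times A_1$ block, and, with $\overline F$ in place of $F$, to the $J_2\times A_2$ block. Hence
\[ c\ge\rank N\ge\frac{q|J_1|}{m}+\frac{q|J_2|}{m}=\frac{q|J|}{m}. \]
Together with \eqref{E9}, this gives \eqref{E7}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tfinite}]
The tangent spaces of the torus $\TT^n$ contain no complex lines. So a complex variety of dimension $k$ meets $\TT^n$ in a set of real dimension at most $k$. In particular, $\mathcal G=(\TT^m)^L\setminus\Sigma$ has full measure, where $\Sigma$ is the set in Lemma \ref{Lspark}.

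Fix a set $S$ of $s\ge2$ columns. Let $\mathcal H_S$ be the set of non-diagonal Hermitian matrices of rank at most $r$, trace zero and Hilbert-Schmidt norm one, whose non-zero columns are exactly those in $S$. This is a real semialgebraic set. Each of its elements has the form $\sum_{k=1}^r\pm v_kv_k^*$ with $v_k\in\CC^S$, so the normalization gives $\dim\mathcal H_S<2rs$. When $r=2$, each element is determined by an ordered pair of orthogonal lines in $\CC^S$, so $\dim\mathcal H_S\le4s-6$.

Fix $H\in\mathcal H_S$. The points of $\mathcal G$ at which all $L$ masks annihilate $H$ lie in finitely many products $W_1\times\cdots\times W_L$, where each $W_l$ is an irreducible component of the set of $w\in(\CC\setminus\{0\})^m$ which annihilate $H$. Consider such a product which contains a point $(w^1,\ldots,w^L)$ of $\mathcal G$, and let $C$ be its codimension. Apply Lemma \ref{Lcodim} to each $W_l$ at the point $w^l$, and call the numbers of zeros $Z_l$. By Lemma \ref{Lspark}, applied to each non-zero column of $H$, we have $\sum_lZ_l<sm$. Adding up,
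\[ C\ge L\qquad\mbox{and}\qquad(2r+1)\,C>L(s-2r+1)-rs. \]
We claim that $C>\dim\mathcal H_S$.

\vskip12pt
\noindent{\bf Case 1}: $r=2$ and $L\ge28$.
\vskip12pt
If $s\le8$, then $C\ge28>4s-6$. If $s\ge9$, then
\[ 5C>28(s-3)-2s=26s-84\ge5(4s-6). \]

\vskip12pt
\noindent{\bf Case 2}: $L\ge8r^2+r$.
\vskip12pt
If $2rs\le L$, then $C\ge2rs$. Otherwise $L(2r-1)<2r(2r-1)s$, and so
\[ (2r+1)\,C>\left(8r^2+r-2r(2r-1)-r\right)s=(2r+1)\,2rs. \]

This proves the claim. So the semialgebraic set of all pairs in $\mathcal H_S\times\mathcal G$ in which the masks annihilate the matrix has dimension less than $mL$. Its projection to $(\TT^m)^L$ is therefore a null set. There are finitely many sets $S$, and Observation \ref{Odiag} completes the proof.
\end{proof}

Taking $r=2$, and using Observation \ref{Odiag} and Proposition \ref{Pweak}:

\begin{corollary}\label{Cfinite}
For every complex Hadamard matrix $F$, almost every choice of $28$ phase masks has the following properties.
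\begin{enumerate}
\item The masks do weak phase retrieval.
\item They determine every signal with at least three non-zero coordinates.
\item Two signals with the same measurements under these masks have the same measurements under every phase mask.
\end{enumerate}
\end{corollary}

For cyclic groups we can find the exact number. We need a result from \cite{HMW}.

\begin{theorem}[Heinosaari/Mazzarella/Wolf]\label{THMW}
Let $\mathcal S$ be a real space of Hermitian $m\times m$ matrices which contains $I$. If the numbers $x^*Ax$, $A\in\mathcal S$, determine $xx^*$ for all $x\in\CC^m$, then $\dim\mathcal S\ge4m-4-2\alpha$, where $\alpha$ is the sum of the binary digits of $m-1$.
\end{theorem}

The upper bound below is a version of the outermost diagonal argument from low rank matrix recovery; see Forbes and Shpilka \cite{FS}, and also \cite{J}.

\begin{proposition}
Let $F$ be the Fourier matrix of $\ZZ_m$. For $0\le j\le m-1$, let $u_j=e^{-i\pi j/m}$ and $v_j=e^{i\pi j^2/m^2}$. The four phase masks $1,u,v,uv$ have the three properties in Corollary \ref{Cfinite}. If $m\ge9$, no three phase masks have property (3).
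\end{proposition}

\begin{proof}
For $z\in\CC^m$, the function $|\sum_jz_je^{-ij\xi}|^2$ is a trigonometric polynomial in $\xi$ of degree less than $m$. The masks $1$ and $u$ give its values at $2m$ distinct points, and so determine its coefficients. Hence, if $x,y$ have the same measurements, $H=xx^*-yy^*$ satisfies
\[ \sum_{j=0}^{m-1-h}H_{j+h,j}=0=\sum_{j=0}^{m-1-h}e^{2\pi ijh/m^2}H_{j+h,j},\mbox{ for all }0\le h\le m-1. \]
In particular, $\tr H=0$. Assume $H$ is not diagonal, and let $h\ge1$ be the largest number for which some $H_{j+h,j}\ne0$. The matrix $(H_{j+h,k})_{0\le j,k\le m-1-h}$ is triangular and has rank at most two. So at most two of the entries $H_{j+h,j}$ are non-zero. The numbers $e^{2\pi ijh/m^2}$ are distinct, so the two equations force these entries to vanish. This contradiction shows that $H$ is diagonal, and the three properties follow as before.

Now assume that three phase masks have property (3). If they annihilate $H=xx^*-yy^*$, then every phase mask does. The monomials $w_jw_k^{-1}$, $j\ne k$, and $1$ are linearly independent on $\TT^m$, so $H$ is diagonal with trace zero. Thus $H=\lambda(e_je_j^*-e_ke_k^*)$ for some real $\lambda$ and $j\ne k$. So the three masks, together with the single measurement $\sum_jj|x_j|^2$, determine $xx^*$. Each mask measures in an orthogonal basis, and the $m$ corresponding rank one projections add up to $I$. So all these measurements span a space of dimension at most $3m-1$. By Theorem \ref{THMW}, $m\le3+2\alpha$. This is false for $m=9$, where $\alpha=1$, and for $m\ge10$, since $\alpha\le\log_2m$.
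\end{proof}

\end{document}
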